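# Critical Window Width for Transferability of Deep Linear Convolutional Networks with White Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional neural network (CNN) can be trained on small windows of a stationary signal and then run on the whole signal. The known guarantee for this procedure is lossless only when the input window covers the receptive field, whose width grows linearly with depth. In this paper, we determine how far the window can shrink for linear CNNs with white inputs and equally many channels in all layers. Consider $L$ layers with $K^d$ taps each, $K\ge3$ odd, and a task whose optimal linear filter is realized by a teacher with the same architecture. Let $A$ and $B$ be the widths of the input and output windows, and let $\Theta=[L(K^d-1)]^{1/d}$. If $A+B-1\ge\Theta+K+2$, then for almost every teacher, every global minimizer of the population window loss equals the teacher on the whole lattice. If $A+B-1\le\Theta$, this fails for almost every teacher. For images, the critical width therefore grows as $\sqrt L$, and we locate it up to an additive term that does not depend on depth. Below a second threshold of the same order, every task with white inputs has minimizers with arbitrarily large deployment error.

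## I. Introduction

How small can a training window be before a convolutional network trained on it stops working at scale? In large spatial problems, labels are often available only on small regions. A CNN can be fitted on those regions and deployed on a larger one without changing its filters. A deep network, however, may have a receptive field much wider than any training example.

Owerko, Kanatsoulis, Bondarchuk, Bucci and Ribeiro [1] analyze this procedure for jointly stationary signals; see also [2]. They bound the loss $\mathcal L_\infty$ on the infinite domain by the window loss $\mathcal L_\sqcap$ plus a padding penalty. For lattice filters with $K$ taps per axis, the penalty vanishes when
$$A\ge B+L(K-1).\tag{1}$$
Their bound covers general stationary tasks and Lipschitz nonlinearities. Related guarantees have since been given for geometric graphs [3], and statistical rates for size generalization are studied in [4]. Condition (1) leaves open whether a *trained* network needs to see its whole receptive field.

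The closest result of this kind that we know concerns recurrent models. Cohen-Karlik et al. [5] show that balanced linear recurrent networks with symmetric transition matrices and white inputs extrapolate exactly once the training length exceeds twice the teacher's state dimension. Linear CNNs instead correspond to products of polynomials, which in two or more dimensions typically form a lower-dimensional set of filters [6]. Their recovery from linear measurements is studied in [7]. More generally, a point on a variety of dimension $n$ is determined by $n+1$ generic linear measurements [8], even when they are drawn from an irreducible family that spans the dual space [9]. A training window supplies one fixed box of coordinates, so these genericity results do not apply to it.

In this paper, we show that this box is nevertheless almost as informative as generic measurements. We work with linear CNNs with a constant number of channels, white inputs, and the population loss of [1]. In that setting, our contributions are the following.

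- **(C1)** Prove that windows of width $O(KL^{1/d})$ give exact and locally stable transfer for almost every teacher.
- **(C2)** Prove a lower bound on $A+B$ that matches up to an additive $K+2$. For Gaussian tasks, no other use of the window distribution improves it by more than a factor $2^{1/d}$.
- **(C3)** Construct, below a threshold of the same order and for every task, global minimizers with arbitrarily large deployment error.
- **(C4)** Extend (C1), with an error term, to norm-bounded networks with independent inputs and activations close to the identity.

The main step computes the rank of a truncated product of polynomials. It adapts the Voronoi degenerations that Draisma [10] uses for secant varieties, with cells given by Stein's lattice tiling by notched cubes [11], [12]. To pass from rank to uniqueness, we construct derivations that move along the lattice. We then apply a standard argument from differential algebra, of the type used for identifiability of differential equations [13].

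## II. Learning Stationary Signals from Windows

We use the model and losses of [1], written on the lattice $\mathbb Z^d$. Let $J_r=\{-r,\dots,r\}^d$. Norms of vectors, matrices and filters are Euclidean unless marked otherwise.

### A. Convolutional networks

Fix $d,L,F\ge1$ and $K=2k+1\ge3$. The parameters $\mathcal H=(h_1,\dots,h_L)$ are filters $h_l:\mathbb Z^d\to\mathbb R^{F\times F}$ supported on $J_k$. Thus the input, the hidden layers and the output all have $F$ channels. The network is
$$x_0=X,\qquad x_l=\sigma(h_l*x_{l-1}),\qquad \Phi(X;\mathcal H)=x_L .$$
Except in Corollary 1, $\sigma$ is the identity. Then $\Phi(X;\mathcal H)=g_{\mathcal H}*X$, where
$$g_{\mathcal H}=h_L*\dots*h_1$$
is the end-to-end filter. It is supported on the receptive field $J_{Lk}$, whose width is $R=L(K-1)+1$.

### B. Windowed training

Let $\mathcal C_B\subseteq\mathcal C_A$ be concentric lattice cubes with $B$ and $A$ points per side, so that $A-B$ is even. Let $\sqcap_A$ be the indicator of $\mathcal C_A$. For jointly stationary $X$ and $Y$, define
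$$\mathcal L_\sqcap(\mathcal H)=\frac1{B^d}\sum_{t\in\mathcal C_B}\mathbb E\|\Phi(\sqcap_AX;\mathcal H)(t)-Y(t)\|^2,$$
$$\mathcal L_\infty(\mathcal H)=\mathbb E\|\Phi(X;\mathcal H)(0)-Y(0)\|^2 .$$
By stationarity, $\mathcal L_\infty$ is also the expected error per site over any region. As in the loss analyzed in [1], the input is padded with zeros and the hidden layers are not cropped.

The lags between an output site and an input site form the box $J_m$, where $m=(A+B)/2-1$. We measure the size of the windows by the width of this box,
$$M=2m+1=A+B-1 .$$

### C. Tasks with white inputs

**Assumption 1.** The $\mathbb R^F$-valued signals $X$ and $Y$ are jointly stationary and square integrable. The matrix $\mathbb E[X(t)X(s)^\top]$ equals $I$ for $t=s$ and vanishes otherwise.

Under this assumption, the best linear predictor of $Y$ uses the Wiener filter $g^*(j)=\mathbb E[Y(t)X(t-j)^\top]$. It is square summable by Bessel's inequality.

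**Assumption 2.** There is a teacher $\mathcal H^*$, with the same $L$, $K$ and $F$, such that $g^*=g_{\mathcal H^*}$.

This holds, for example, if $Y$ is the teacher's output plus noise that is uncorrelated with $X$. We write
$$\mathcal E_\sqcap(\mathcal H)=\mathcal L_\sqcap(\mathcal H)-\mathcal L_\sqcap(\mathcal H^*),\qquad \mathcal E_\infty(\mathcal H)=\mathcal L_\infty(\mathcal H)-\mathcal L_\infty(\mathcal H^*).$$

Both losses have a simple form. Let $w(j)$ be the fraction of sites $t\in\mathcal C_B$ with $t-j\in\mathcal C_A$, and put $\|g\|_w^2=\sum_jw(j)\|g(j)\|^2$. The weight $w$ is at least $B^{-d}$ on $J_m$ and is zero elsewhere. For any finite set $S$ of lags, Assumption 1 gives
$$\mathbb E\Big\|\sum_{j\in S}g(j)X(t-j)-Y(t)\Big\|^2=\mathbb E\|Y(0)\|^2+\sum_{j\in S}\big(\|g(j)-g^*(j)\|^2-\|g^*(j)\|^2\big).$$
Taking $S=t-\mathcal C_A$ and averaging over $t$, and then taking $S=J_{Lk}$, we obtain
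$$\begin{aligned}\mathcal L_\sqcap(\mathcal H)&=\mathbb E\|Y(0)\|^2-\|g^*\|_w^2+\|g_{\mathcal H}-g^*\|_w^2,\\ \mathcal L_\infty(\mathcal H)&=\mathbb E\|Y(0)\|^2-\|g^*\|^2+\|g_{\mathcal H}-g^*\|^2 .\end{aligned}\tag{2}$$
Under Assumption 2, the global minimizers of $\mathcal L_\sqcap$ are therefore exactly the networks whose end-to-end filter agrees with $g^*$ on $J_m$. The loss carries no direct information about any other lag.

## III. The Critical Window Width

The threshold in our results is
$$\Theta=\big[L(K^d-1)\big]^{1/d}.$$
It does not depend on the number of channels.

### A. Transfer above the threshold

**Theorem 1.** *Suppose that $M\ge\Theta+K+2$. There is a nonzero polynomial $Q$ in the entries of the filters with the following property. For every teacher with $Q(\mathcal H^*)\ne0$ there are constants $c,\delta_0>0$ such that, under Assumptions 1 and 2, every $\mathcal H$ satisfies*
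$$\mathcal E_\sqcap(\mathcal H)\le\delta_0\quad\Longrightarrow\quad\mathcal E_\infty(\mathcal H)\le c\,\mathcal E_\sqcap(\mathcal H).\tag{3}$$
*In particular, every global minimizer $\hat{\mathcal H}$ of $\mathcal L_\sqcap$ has $g_{\hat{\mathcal H}}=g^*$ and minimizes $\mathcal L_\infty$.*

Appendix A contains the proof. It shows that every unobserved tap of the end-to-end filter is a fixed rational function of the observed taps. The condition $Q(\mathcal H^*)\neq0$ holds with probability one whenever the teacher's weights have a joint density. No norm bound is placed on $\mathcal H$. The constants $c$ and $\delta_0$ depend on the teacher and the windows, and we do not estimate them.

By (2), the minimizers in Theorem 1 satisfy $\mathcal L_\infty(\hat{\mathcal H})\le\mathcal L_\sqcap(\hat{\mathcal H})$. This is the inequality of [1] with no penalty, and for $d\ge2$ and large $L$ it holds far outside the range (1). The reason is not a small effective receptive field in the sense of [14]. The admissible teachers are dense, so when $M<R$ they include filters with nearly all of their energy outside $J_m$.

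### B. Failure below the threshold

**Theorem 2.** *The following statements hold under Assumption 1.*

*(a) If $M\le\Theta$, then for almost every teacher and every task satisfying Assumption 2 with that teacher, some global minimizer of $\mathcal L_\sqcap$ has $\mathcal E_\infty>0$.*

*(b) Let $X$ be i.i.d. standard Gaussian and $Y=g_{\mathcal H^*}*X$. If $M\le2^{-1/d}\Theta$, then for almost every teacher there is another teacher, with a different end-to-end filter, that gives the same law of $(X|_{\mathcal C_A},Y|_{\mathcal C_B})$.*

*(c) Suppose that $M<n(K-1)$ for some odd $n$ with $n^d\le L$. This is the case if $M\le(K-1)(L^{1/d}-2)$. Then, for every task, $\mathcal L_\sqcap$ has global minimizers with arbitrarily large $\mathcal L_\infty$.*

Appendix B contains the proof. Part (a) and Theorem 1 locate the critical value of $M$ to within $K+2$. Part (b) applies to any learner that uses the window distribution, including one that exploits correlations among the labels. Part (c) needs neither a teacher nor genericity. Table I evaluates the thresholds in a few cases.

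**Table I.** Window widths for $K=3$, $A=B$, and almost every teacher.

| $d$ | $L$ | Receptive field $R$ | Some minimizer fails | Every minimizer transfers |
|---|---|---|---|---|
| 2 | 50 | 101 | $A\le10$ | $A\ge13$ |
| 2 | 200 | 401 | $A\le20$ | $A\ge23$ |
| 3 | 200 | 401 | $A\le9$ | $A\ge12$ |

An exceptional set of teachers is unavoidable when $M<R$. If every layer of the teacher shifts its input by $(k,\dots,k)$, then $g^*$ vanishes on $J_m$, and all its multiples minimize the window loss. The threshold is thus $R$ for all teachers and $\Theta+O(K)$ for almost all teachers. For $d=1$ we have $\Theta=R-1$, so the gain appears only in two or more dimensions.

### C. Nearly linear activations

The stability in (3) allows a small nonlinearity. Following [1], let $H(\mathcal H)=\prod_l\|h_l\|_1$, where $\|h\|_1=\sum_j\|h(j)\|_{\rm op}$.

**Corollary 1.** *Let $M$, $\mathcal H^*$, $c$ and $\delta_0$ be as in Theorem 1. Let both networks use a continuous activation with $|\sigma(x)|\le|x|$ and $|\sigma(x)-x|\le\varepsilon|x|$. Let $X$ be i.i.d. with mean zero and identity covariance. Let $Y=\Phi(X;\mathcal H^*)+W$, where $W$ is stationary, centered, square integrable and independent of $X$. Suppose that $H(\mathcal H),H(\mathcal H^*)\le H_0$, and put $\eta=\varepsilon LH_0\sqrt F$. If $\mathcal E_\sqcap(\mathcal H)\le\delta$ for some $\delta\ge0$ with $(4\eta+\sqrt\delta)^2\le\delta_0$, then*
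$$\sqrt{\mathcal E_\infty(\mathcal H)}\le2\eta+\sqrt c\,\big(4\eta+\sqrt\delta\big).$$

Appendix C contains the proof. For a fixed admissible teacher and a leaky ReLU with slope $1-\varepsilon$, any minimizer subject to $H\le H_0$ thus has excess deployment error $O(\varepsilon^2)$ as $\varepsilon\to0$. This statement is perturbative and gives no guarantee for the ordinary ReLU.

## IV. Conclusions

For linear CNNs with white inputs, a constant number of channels and a generic teacher of the same architecture, the required window is set by the number of free parameters. Exact transfer begins when the window exposes about $L(K^d-1)$ lags, while the receptive field contains about $(L(K-1))^d$. Our results concern global and near-global minimizers of the population loss. The size of the stability constant, the behavior of gradient descent, and the threshold for strongly nonlinear networks remain open.

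## Appendix A: Proof of Theorem 1

Throughout the appendices, put
$$\kappa=K^d-1,\qquad P=L\kappa+1,\qquad D=K-1,\qquad \mathbf 1=(1,\dots,1).$$
Let $\mu(\mathcal H)=g_{\mathcal H}$, and let $\pi_r$ restrict a filter to $J_r$.

The *generic rank* of a real polynomial map is the maximal rank of its differential. It is attained on an open dense set of full measure. By the Jacobian criterion in characteristic zero, it equals the transcendence degree over $\mathbb R$ of the field generated by the components of the map. We prove the following lemma in Appendix D.

**Lemma 1.** *The generic rank of $\mu$ is $F^2P$. If $r\le Lk$ and $2r+1\ge\Theta+K$, then the generic rank of $\pi_r\circ\mu$ is also $F^2P$.*

If $m\ge Lk$, Theorem 1 follows from (2) with $Q=1$ and $c=B^d$. Assume from now on that $m<Lk$.

Regard the entries of $h_l(j)$, $j\in J_k$, as indeterminates, and write $g=g_{\mathcal H}$. Let $E$ be the field generated over $\mathbb R$ by all entries of $g$. Let $E_r$ be the subfield generated by the entries of $\pi_rg$. Since $2(m-1)+1=M-2\ge\Theta+K$, Lemma 1 shows that $E_{m-1}$ and $E$ have the same transcendence degree. Hence $E$ is algebraic over $E_{m-1}$. We show that $E_m=E$.

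*Step 1: derivations that move along the lattice.* Let $e_i$ be the $i$th coordinate vector. For each $i$ and each sign, define an $\mathbb R$-linear derivation of the field of rational functions in the indeterminates by
$$\partial_i^\pm h_l(j)=(k+1\pm j_i)\,h_l(j\pm e_i),\qquad j\in J_k .$$
The formula is read entrywise. It also holds for $j\notin J_k$, where both sides vanish.

Suppose that two filters $h$ and $h'$ satisfy this formula for all $j$, with $r$ and $r'$ in place of $k$. The Leibniz rule gives
$$\begin{aligned}\partial_i^\pm(h*h')(j)&=\sum_{s+s'=j\pm e_i}\big[(r\pm s_i)+(r'\pm s'_i)\big]h(s)h'(s')\\&=(r+r'+1\pm j_i)\,(h*h')(j\pm e_i).\end{aligned}$$
By induction on the number of layers,
$$\partial_i^\pm g(j)=(Lk+1\pm j_i)\,g(j\pm e_i).\tag{4}$$
In particular, each of these derivations maps $E_{m-1}$ into $E_m$.

*Step 2: the field $E_m$ is closed under the derivations.* Let $u\in E_m$, and let $f(\xi)=\sum_sa_s\xi^s$ be its minimal polynomial over $E_{m-1}$. The characteristic is zero, so $f'(u)\ne0$. Applying $\partial=\partial_i^\pm$ to $f(u)=0$ yields
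$$\partial u=-\frac{\sum_s(\partial a_s)u^s}{f'(u)}\in E_m .$$
The factor $Lk+1\pm j_i$ in (4) is nonzero for $j\in J_{Lk}$. Starting at $j=0$ and applying (4) repeatedly, we find that every entry of $g$ lies in $E_m$.

*Step 3: stability.* After clearing denominators, there are a real polynomial $q$ and a real polynomial map $\rho$ such that
$$q(\pi_mg_{\mathcal H})\,g_{\mathcal H}=\rho(\pi_mg_{\mathcal H}),\tag{5}$$
and $Q(\mathcal H):=q(\pi_mg_{\mathcal H})$ is not the zero polynomial. Equation (5) is a polynomial identity, so it holds for every real $\mathcal H$.

Suppose that $Q(\mathcal H^*)\ne0$. Choose a closed ball of radius $\beta>0$ around $\pi_mg^*$ on which $q$ has no zero. Let $\Lambda>0$ be a Lipschitz constant of $\rho/q$ on this ball, and set $\delta_0=\beta^2B^{-d}$ and $c=\Lambda^2B^d$. If $\|g_{\mathcal H}-g^*\|_w^2\le\delta_0$, then $\pi_mg_{\mathcal H}$ lies in the ball, and (5) gives
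$$\|g_{\mathcal H}-g^*\|^2\le\Lambda^2\|\pi_m(g_{\mathcal H}-g^*)\|^2\le c\,\|g_{\mathcal H}-g^*\|_w^2 .\tag{6}$$
By (2), this is (3). ∎

## Appendix B: Proof of Theorem 2

*Parts (a) and (b).* Let $\psi$ be any polynomial map of $\mathcal H$ with fewer than $F^2P$ components. For almost every $\mathcal H^*$, both $\psi$ and $\mu$ have their generic ranks near $\mathcal H^*$. By the constant rank theorem, the fiber of $\psi$ through $\mathcal H^*$ is locally a manifold with tangent space $\ker d\psi$. By Lemma 1, this space has larger dimension than $\ker d\mu$. Hence $\mu$ is not constant on the fiber.

For (a), take $\psi=\pi_m\circ\mu$. It has $F^2M^d\le F^2L\kappa<F^2P$ components. By (2), every point of the fiber is a global minimizer of $\mathcal L_\sqcap$, and those with $g_{\mathcal H}\ne g^*$ have $\mathcal E_\infty>0$.

For (b), the windowed pair is a centered Gaussian vector. Its covariance is determined by $\pi_mg^*$ and the matrices
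$$\mathbb E[Y(j)Y(0)^\top]=\sum_sg^*(s+j)g^*(s)^\top,\qquad j\in J_{B-1}.$$
Let $\psi$ list these polynomials of the teacher. Since $B-1\le m$, it has at most $2F^2M^d\le F^2L\kappa<F^2P$ components.

*Part (c).* We construct a network $\mathcal H_0$ whose end-to-end filter $g_0$ is nonzero and vanishes on $J_m$, and at which $\pi_m\circ\mu$ has surjective differential. The hypothesis gives $m<nk$.

First let $F=1$, and identify a filter $h$ with the Laurent polynomial $\sum_jh(j)z^j$. The polynomial $1+\xi^{nD}$ has simple roots, none of them real. Grouping conjugate pairs, we write it as $a_1(\xi)\cdots a_n(\xi)$ with pairwise coprime real factors of degree $D$. For each $\nu\in\{1,\dots,n\}^d$, give one layer the filter
$$\prod_{i=1}^dz_i^{-k}a_{\nu_i}(z_i).$$
Give the other $L-n^d$ layers the filter $1$. The end-to-end filter is
$$g_0=\prod_{i=1}^d\big(z_i^{-nk}+z_i^{nk}\big)^{\alpha},\qquad\alpha=n^{d-1}.$$
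Since $\alpha$ is odd, all exponents are odd multiples of $nk$. Thus $\pi_mg_0=0$.

By partial fractions, the functions $v(\xi)/a_s(\xi)$ with $\deg v\le D$ and $1\le s\le n$ span all functions $f(\xi)/(1+\xi^{nD})$ with $\deg f\le nD$. Perturbing layer $\nu$ changes $g_0$ to first order by $g_0\,v(z)/\prod_ia_{\nu_i}(z_i)$, where $v$ is any polynomial of degree at most $D$ in each variable. Taking the tensor product over the $d$ variables, we see that the image of $d\mu$ contains
$$f(z)\prod_{i=1}^d\big(z_i^{-nk}+z_i^{nk}\big)^{\alpha-1}\tag{7}$$
for every filter $f$ supported on $J_{nk}$.

The product in (7) is supported on $2nk\,\mathbb Z^d$ and has a positive constant term. If $f$ is supported on $J_m$, the restriction of (7) to $J_m$ is that constant times $f$, because $2nk>2m$. Hence $d(\pi_m\circ\mu)$ is surjective. For general $F$, multiply each filter by the identity matrix. The differential then acts on each of the $F^2$ entries as in the scalar case, so it remains surjective.

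By the submersion theorem, for small $\tau>0$ there are networks $\mathcal H_\tau$ with $\pi_mg_{\mathcal H_\tau}=\tau\,\pi_mg^*$ and $\mathcal H_\tau\to\mathcal H_0$ as $\tau\to0$. Divide the first filter of $\mathcal H_\tau$ by $\tau$. The resulting end-to-end filter agrees with $g^*$ on $J_m$, so the network minimizes $\mathcal L_\sqcap$ by (2). The norm of this filter is $(\|g_0\|+o(1))/\tau$, so $\mathcal L_\infty\to\infty$. ∎

## Appendix C: Proof of Corollary 1

For a random signal $U$, let $|U|_*=\sup_t(\mathbb E\|U(t)\|^2)^{1/2}$. Minkowski's inequality gives $|h*U|_*\le\|h\|_1|U|_*$. Take the input $U=X$ or $U=\sqcap_AX$, so that $|U|_*\le\sqrt F$. Let $x_l$ and $\bar x_l$ be the layer outputs with activation $\sigma$ and with the identity, respectively. Then
$$|x_l|_*\le\|h_l\|_1|x_{l-1}|_*,\qquad|x_l-\bar x_l|_*\le\|h_l\|_1\big(\varepsilon|x_{l-1}|_*+|x_{l-1}-\bar x_{l-1}|_*\big).$$
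By induction, for both $\mathcal H$ and $\mathcal H^*$,
$$|\Phi(U;\mathcal H)-g_{\mathcal H}*U|_*\le\eta .\tag{8}$$

Write $|U|_\sqcap^2=B^{-d}\sum_{t\in\mathcal C_B}\mathbb E\|U(t)\|^2$. Let $\bar Y$ be the conditional expectation of $Y$ given $X|_{\mathcal C_A}$. Then $\mathcal L_\sqcap(\mathcal H)$ equals $|\Phi(\sqcap_AX;\mathcal H)-\bar Y|_\sqcap^2$ plus a constant.

The inputs are independent and centered, so the conditional expectation of $g^**X$ is $g^**(\sqcap_AX)$, where $g^*$ here denotes $g_{\mathcal H^*}$. Conditional expectation is a contraction, so (8) gives $|\bar Y-g^**(\sqcap_AX)|_\sqcap\le\eta$. It follows that $|\Phi(\sqcap_AX;\mathcal H^*)-\bar Y|_\sqcap\le2\eta$, and hence $|\Phi(\sqcap_AX;\mathcal H)-\bar Y|_\sqcap\le2\eta+\sqrt\delta$. The triangle inequality now yields
$$\|g_{\mathcal H}-g^*\|_w=|(g_{\mathcal H}-g^*)*(\sqcap_AX)|_\sqcap\le4\eta+\sqrt\delta .$$
By (6), $\|g_{\mathcal H}-g^*\|\le\sqrt c\,(4\eta+\sqrt\delta)$. Finally,
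$$\mathcal E_\infty(\mathcal H)=\mathbb E\|\Phi(X;\mathcal H)(0)-\Phi(X;\mathcal H^*)(0)\|^2,$$
and two more applications of (8) give the claim. ∎

## Appendix D: Proof of Lemma 1

Let $V_s$ be the space of real polynomials in $z_1,\dots,z_d$ of degree at most $s$ in each variable. Put $V=V_D$ and $N=LD$. We now identify a scalar filter on $J_k$ with $\sum_jh(j)z^{j+k\mathbf 1}\in V$. For $F=1$, the map $\mu$ becomes multiplication $V^L\to V_N$. The image of its differential at $p=(p_1,\dots,p_L)$ is
$$\mathcal T(p)=\Big\{\sum_lv_l\prod_{l'\ne l}p_{l'}\ :\ v_l\in V\Big\}.$$

We write $f_j$ or $[z^j]f$ for a coefficient of a power series. The *rank on $S$* of a space of power series is the dimension of its image under $f\mapsto(f_j)_{j\in S}$. Inequalities between multi-indices are coordinatewise, $|a|=\sum_ia_i$, and binomial coefficients of multi-indices are products over coordinates.

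For $\lambda\ne0$, define on $V_s$ the substitution
$$(S_\lambda^sf)(z)=\prod_i(1-z_i)^s\cdot f\Big(\frac{\lambda z_1}{1-z_1},\dots,\frac{\lambda z_d}{1-z_d}\Big).$$
It sends $z^a$ to $\lambda^{|a|}z^a\prod_i(1-z_i)^{s-a_i}$. It is therefore a linear automorphism of $V_s$ that preserves constant terms. It also satisfies $S_\lambda^{s+s'}(ff')=(S_\lambda^sf)(S_\lambda^{s'}f')$.

Let $\Delta^b$ be the forward difference of order $b_i$ in each coordinate $j_i$. The value $\Delta^bG(u)$ is a linear combination of the values $G(u+b')$ with $0\le b'\le b$. Pascal's rule gives $\Delta^b\binom ja=\binom j{a-b}$, which is zero unless $a\ge b$. We repeatedly use the fact that the rank of a matrix cannot drop under a sufficiently small perturbation.

The following lemma, proved in Appendix E, treats a box at the corner of the support.

**Lemma 2.** *For every integer $n\ge\Theta+K$ there is $p\in V^L$ such that $\mathcal T(p)$ has rank at least $P$ on $\{0,\dots,n-1\}^d$.*

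*Step 1: the rank of $\mu$.* Let $G_1,\dots,G_{L-1}$ be $F\times F$ matrices, and set $G_0=G_L=0$. The perturbation $v_l=G_lh_l-h_lG_{l-1}$ lies in $\ker d\mu$, because its contributions telescope. If every $h_l(0)$ is invertible, then $v=0$ forces $G_1=0$, then $G_2=0$, and so on. On this dense set the rank is at most
$$F^2LK^d-F^2(L-1)=F^2P .$$
This bounds the generic ranks of $\mu$ and $\pi_r\circ\mu$.

At a network of the form $(p_1I,\dots,p_LI)$, the differential consists of $F^2$ copies of the scalar differential. It is thus enough to prove the lower bounds for $F=1$. For $\mu$, the lower bound follows from Lemma 2 with any sufficiently large $n$.

*Step 2: moving the box to the center.* Let $n=2r+1$ and $\mathcal B=\{0,\dots,n-1\}^d$. The lags in $J_r$ correspond to the exponents $u+\mathcal B\subseteq\{0,\dots,N\}^d$, where $u=(Lk-r)\mathbf 1$. Take $p$ from Lemma 2.

For $f\in V_N$ and $j\in\{0,\dots,N\}^d$, the identity $\binom Na\binom{N-a}{j-a}=\binom Nj\binom ja$ in each coordinate gives
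$$G_f(j):=(-1)^{|j|}\binom{N\mathbf 1}{j}^{-1}[z^j]S_\lambda^Nf=\sum_a(-\lambda)^{|a|}\binom{N\mathbf 1}{a}^{-1}\binom ja f_a .$$
For $b\in\mathcal B$, only terms with $a\ge b$ survive the application of $\Delta^b$. Therefore
$$(-\lambda)^{-|b|}\binom{N\mathbf 1}{b}\Delta^bG_f(u)\longrightarrow f_b\qquad(\lambda\to0).$$
The left side is a linear combination of the coefficients of $S_\lambda^Nf$ on $u+\mathcal B$. The limiting functionals have rank at least $P$ on $\mathcal T(p)$. Hence, for small $\lambda\neq0$, the space $S_\lambda^N\mathcal T(p)$ has rank at least $P$ on $u+\mathcal B$. By multiplicativity,
$$S_\lambda^N\mathcal T(p)=\mathcal T(S_\lambda^Dp_1,\dots,S_\lambda^Dp_L).$$
So $d(\pi_r\circ\mu)$ has rank at least $P$ at this point. ∎

## Appendix E: Proof of Lemma 2

Define the notched cube
$$\mathcal N=\{0,\dots,D\}^d\setminus\{D\mathbf 1\}.$$
It has $\kappa$ points, one for each parameter of a layer up to scale. If $b\in\mathcal N$ and $0\le b'\le b$, then $b'\in\mathcal N$. We first show that one layer controls any translate of $\mathcal N$ in the positive orthant. We then assign different translates to different layers.

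**Lemma 3.** *For every integer vector $u\ge\mathbf 1$ there is $p\in V$ with $p(0)\ne0$ such that the $\kappa$ functionals $v\mapsto[z^j](v/p)$, $j\in u+\mathcal N$, are linearly independent on $V$.*

*Proof.* First let $u=\mathbf 1$. Put $\zeta=z_1\cdots z_d$ and $p=1+\zeta+\dots+\zeta^D$. Every $v\in V$ has a unique expansion
$$v=\sum_bz^bv^{(b)}(\zeta),\qquad\deg v^{(b)}<r_b:=K-\max_ib_i,$$
where $b$ ranges over the points of $\{0,\dots,D\}^d$ with $\min_ib_i=0$. The series $z^bv^{(b)}(\zeta)/p$ are supported on disjoint diagonal rays. Suppose that all $\kappa$ functionals vanish at $v$.

For $b=0$, the coefficients of $\zeta,\dots,\zeta^D$ in $v^{(0)}/p$ vanish. Thus $v^{(0)}\equiv\gamma p\pmod{\zeta^{D+1}}$ for a constant $\gamma$, and so $v^{(0)}=\gamma p$.

For $b\ne0$, the coefficients of $\zeta,\dots,\zeta^{r_b}$ in $v^{(b)}/p$ vanish. Thus $v^{(b)}\equiv\gamma_bp\pmod{\zeta^{r_b+1}}$ for a constant $\gamma_b$. Since $r_b\le D$, the coefficient of $\zeta^{r_b}$ is $0$ on the left and $\gamma_b$ on the right. Hence $v^{(b)}=0$.

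The common kernel is therefore $\mathbb Rp$. Since $\dim V=\kappa+1$, the functionals are independent.

Now let $u\ge\mathbf 1$ be arbitrary. Keep the same $p$ and write $f=v/p$. The quotient $S_\lambda^Dv/S_\lambda^Dp$ is obtained from $f$ by substituting $\lambda z_i/(1-z_i)$ for $z_i$. For $j\ge\mathbf 1$, its coefficient is the finite sum
$$G(j):=[z^j]\frac{S_\lambda^Dv}{S_\lambda^Dp}=\sum_{a\ge\mathbf 1}\lambda^{|a|}\binom{j-\mathbf 1}{a-\mathbf 1}f_a .$$
Consequently, for $b\in\mathcal N$,
$$\lambda^{-|b|-d}\,\Delta^bG(u)\longrightarrow f_{b+\mathbf 1}\qquad(\lambda\to0).$$
The left side is a linear combination of the values of $G$ on $u+\mathcal N$. By the first case, the limits are $\kappa$ independent functionals of $v$. Since $S_\lambda^D$ is an automorphism of $V$, the polynomial $S_\lambda^Dp$ has the required property for small $\lambda\ne0$. ∎

We now prove Lemma 2.

*Step 1: placing the tiles.* Let $\Sigma$ be the matrix that cyclically shifts the $d$ coordinates, and let $T=KI-\Sigma$. Then
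$$\det T=\kappa,\qquad T^{-1}=\frac1\kappa\sum_{s=0}^{d-1}K^{d-1-s}\Sigma^s .$$
For $b\in\mathcal N$, each coordinate of $\kappa T^{-1}b$ is an integer whose $d$ digits in base $K$ are the entries of $b$ in some order. These digits are not all equal to $K-1$, so the integer lies in $[0,\kappa-1]$. With $\theta=(1-1/\kappa)/2$, we obtain
$$\|T^{-1}b-\theta\mathbf 1\|_\infty\le\theta<\tfrac12\qquad(b\in\mathcal N).\tag{9}$$

The lattice $T\mathbb Z^d$ has $\kappa$ cosets in $\mathbb Z^d$, and the cube $\{1,\dots,n-K\}^d$ has at least $\Theta^d=L\kappa$ points. Some coset $o+T\mathbb Z^d$ therefore contains $L$ distinct points $u_l=o+T\nu_l$ of this cube. The tiles $\mathcal N_l=u_l+\mathcal N$ lie in $\{1,\dots,n-1\}^d$.

*Step 2: separating the tiles.* Let $y(j)=T^{-1}(j-o)-\theta\mathbf 1$. By (9), if $j\in\mathcal N_l$, then $\nu_l$ is the unique integer point nearest to $y(j)$. In particular, the tiles are disjoint. The function
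$$\phi_l(j)=\|y(j)-\nu_l\|^2-\|y(j)\|^2$$
is affine in $j$, say $\phi_l(j)=\langle\omega_l,j\rangle+\beta_l$. It satisfies
$$\phi_l(j)<\phi_{l'}(j)\qquad(j\in\mathcal N_l,\ l'\ne l).\tag{10}$$

*Step 3: one layer for each tile.* Choose $p_l$ by Lemma 3 with $u=u_l$. For $\tau>0$, let $R_l$ be the automorphism of $V$ that replaces each $z_i$ by $\tau^{\omega_{l,i}}z_i$. For $j\in\bigcup_l\mathcal N_l$, consider the functional on $V^L$ given by
$$(v_1,\dots,v_L)\longmapsto[z^j]\sum_{l'}\frac{\tau^{\beta_{l'}}R_{l'}v_{l'}}{R_{l'}p_{l'}}=\sum_{l'}\tau^{\phi_{l'}(j)}\,[z^j]\frac{v_{l'}}{p_{l'}} .$$
When $j\in\mathcal N_l$, divide this functional by $\tau^{\phi_l(j)}$. By (10), the result converges to $[z^j](v_l/p_l)$ as $\tau\to0$. These $L\kappa$ limits are independent by Lemma 3. Fix $\tau$ small enough that the functionals themselves are independent, and set $\tilde p_l=R_lp_l$. Then the space
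$$\mathcal U=\Big\{\sum_lv_l/\tilde p_l\ :\ v_l\in V\Big\}$$
has rank $L\kappa$ on the union of the tiles.

The space $\mathcal U$ also contains the constant $1$, whose coefficients vanish on every tile but not at $j=0$. Hence $\mathcal U$ has rank at least $L\kappa+1=P$ on $\{0,\dots,n-1\}^d$.

Finally, $\mathcal T(\tilde p)=\big(\prod_l\tilde p_l\big)\,\mathcal U$. The product has a nonzero constant term, so multiplication by it is invertible modulo $(z_1^n,\dots,z_d^n)$. It therefore preserves the rank on $\{0,\dots,n-1\}^d$. ∎
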